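\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,array,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}\LARGE How Precisely Must Players Observe\\ Each Other's Observations?\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract:} Grafenhofer and Kuhle showed that precise secondary signals about the other player's primary signal restore the efficient, risk-dominated outcome of the electronic mail game. We determine how far this extends when the mail protocol is replaced by arbitrary primary signals with countably many values. We assume that the secondary signals are independent given the primary ones, and that in every state they let each player guess the other's primary signal with error probability at most $\psi$. Let $\pi>\frac12$ be the belief needed to take the efficient action. If secondary signals are bare reports, the efficient outcome is robust to rare payoff perturbations, across all such information structures, if and only if $\psi<1-\sqrt\pi$. If they may carry further information, it is robust if and only if $\psi<\min\{(1-\pi)^2,\ \pi-\sqrt{2\pi-1}\}$. At both thresholds we construct examples in which it is the secondary signals that destroy coordination. For general signals we also find the exact threshold in the $n$-player unanimity game, for every $\pi\in[1/n,1)$.}\\
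\textbf{Keywords: Coordination Games, Secondary Signals, Common Belief, Robustness to Incomplete Information}\\

\section{Introduction}

A player who considers a risky joint venture must be confident that his partner will take part, and the partner needs the same confidence in him. \citet{Rub89} showed that this requirement can unravel. In his electronic mail game, the efficient action is never played, however many confirmations are exchanged. \citet{KM97} located the boundary of the phenomenon. Suppose that each of $n$ players takes the efficient action when he assigns probability at least $\pi$ to its success. If $\pi<1/n$, their critical path theorem shows that rare changes of payoffs can disturb coordination only rarely, whatever the information structure. At higher levels of $\pi$ there is no such guarantee.

\citet{GK15,GK16} identify a remedy. They call the message counts of the mail game \emph{primary signals}, and give each player a private \emph{secondary signal} which reports the other's count and is wrong with probability $\psi$. For small $\psi$, equilibria with efficient coordination reappear. Their proofs use the details of the mail protocol and of the error distribution. This leaves open whether observing each other's observations protects coordination in general, and how precise the observation must be.

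We answer both questions. We allow any countable primary signals. We also allow any secondary signals that are independent given the primary ones and that, in every state, let each player guess the other's primary signal with error probability at most $\psi$. For two players and $\pi>\frac12$ there are two exact thresholds,
\begin{equation}\label{thr}
\psi_R=1-\sqrt{\pi}\qquad\text{and}\qquad
\psi_G=\min\big\{(1-\pi)^2,\ \pi-\sqrt{2\pi-1}\big\}.
\end{equation}
The first applies to bare reports, such as those of Grafenhofer and Kuhle. The second, which is smaller, applies to general secondary signals, which may also tell a player how reliable his guess is. Below the relevant threshold, some equilibrium coordinates except with a probability proportional to that of the payoff perturbation. The constant depends only on $\pi$ and $\psi$. At the threshold, an arbitrarily rare perturbation can remove the efficient action from every equilibrium.

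Our examples reverse the effect found in the mail game. Players coordinate almost always without secondary signals, and never with them. Moreover, starting from the reports of Grafenhofer and Kuhle, one can destroy coordination by certifying most of the correct reports as correct. We also find the exact threshold for general signals with $n$ players and any $\pi\in[1/n,1)$. It follows that every strict equilibrium of a finite game is robust once players observe each other in this way at a sufficiently small, fixed error rate.

The closest general results are the critical path theorem and its extensions by \citet{OT20} and \citet{MU25}. These leave information unrestricted and impose a risk-dominance or potential condition on payoffs, which our game violates. We restrict information instead. \citet{CEMS08} observe that conditionally independent signals turn individual learning into common learning, which by \citet{MS89} sustains strict equilibria. That reasoning lets the error probability tend to zero. At a fixed $\psi$ it leaves a loss that does not vanish with the payoff perturbation, and it yields no sharp threshold. Related forms of mutual observation appear in \citet{MBTS15}, where agents in a global game see noisy copies of each other's signals, and in \citet{GK19}, where they observe actions.

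Two of our tools are borrowed. We sum incentive constraints into a potential, as in \citet{Ui01}, \citet{MU05} and, most closely, \citet{OT20}. We also build contagion from an order of elimination and geometric weights, as in \citet{Rub89}, \citet{OT20} and \citet{MOT24}. In our game the potential favors the inefficient outcome. The new step is to show that independent secondary signals force contagion over a barrier of the potential separately in each state, and to compute how much of that barrier mistaken players can overcome.

Section \ref{model} describes the game. Section \ref{two} contains the two-player thresholds and examples, Section \ref{many} treats $n$ players, and Section \ref{disc} discusses the assumptions. The longer proofs are in the appendices.

\section{A coordination game with arbitrary primary signals}\label{model}

Players 1 and 2 each choose $A$ or $B$ in one of two games:
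$$\stackrel{\text{\normalsize Game $G_a$}}{\begin{array}{r|cc}
 & A & B \\ \hline
A & 0,0 & 0,-L\\
B & -L,0 & -L,-L
\end{array}} \qquad\qquad
\stackrel{\text{\normalsize Game $G_b$}}{\begin{array}{r|cc}
 & A & B \\ \hline
A & 0,0 & 0,-L\\
B & -L,0 & M,M
\end{array}}$$
Here $L>M>0$. Game $G_b$ is that of the mail game. In $G_a$ we make $B$ strictly dominated, along the lines suggested in Section 2.1 of \citet{GK15}. Put
$$\pi=\frac{L}{L+M},\qquad r=1-\pi .$$
Then $B$ is a best response exactly when a player assigns probability at least $\pi$ to \emph{success}, the event that the game is $G_b$ and his opponent plays $B$.

Player $i$ observes a primary signal $T_i$ with countably many values. The profile $T=(T_1,T_2)$ has an arbitrary common prior $\mu$, and a \emph{state} is a profile $s$ with $\mu(s)>0$. The game is $G_b$ if $T$ lies in a given set $E$ of states, and $G_a$ otherwise. For $F\subseteq E$, let $F_i$ be the set of $i$'s signals that occur in $F$, and let
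$$\delta(F)=P\big(T\notin F,\ \text{and } T_i\in F_i \text{ for some } i\big).$$
Thus $\delta(E)\le P(G_a)$. In the mail game, let $G_b$ have probability $p$ and let each message be lost with probability $\varepsilon$. If $F$ is the event that the first message arrives, then $\delta(F)=p\varepsilon$.

We call $(B,B)$ \emph{robust} in a class of information structures if, for every $\eta>0$, there is an $\eta'>0$ with the following property. Every structure in the class with $P(G_a)\le\eta'$ has a Bayesian equilibrium in which $(B,B)$ is played with probability at least $1-\eta$.

\subsection{A benchmark without secondary signals}\label{bench}

Our two-player examples all use the same primary signals. Fix $\varepsilon\in(0,1)$, put $q=1-\varepsilon$, and let $T_1,T_2$ be independent, with
\begin{equation}\label{geo}
P(T_i=t)=\varepsilon q^t\quad(t=0,1,2,\dots),\qquad E=\{T_1\ge1,\ T_2\ge1\}.
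\end{equation}
One may think of two generals who count the messages received over separate lines from headquarters. An attack can succeed only if both were reached. Here $P(G_a)\le2\varepsilon$.

These signals cause no contagion by themselves. If $\varepsilon\le r$, it is an equilibrium for each player to choose $B$ exactly when $T_i\ge1$, since such a player assigns probability $q\ge\pi$ to success.

\section{Information on the other player's observation}\label{two}

Each player now also observes a secondary signal $Z_i$, with values in any measurable space. His \emph{type} is $(T_i,Z_i)$. We say that the secondary signals have \emph{error at most $\psi$} if
\begin{enumerate}
\item they are independent of each other conditional on $T$, and
\item each player has a \emph{guess} $\hat T^i$, a measurable function of his type, such that $P(\hat T^i=s\mid T=s)\ge1-\psi$ in every state $s$.
\end{enumerate}
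They are \emph{reports} if, in addition, $Z_i$ is just a value for $T_j$ and the guess is the profile formed by $T_i$ and $Z_i$. The signals of \citet{GK15} are reports: $Z_i$ equals $T_j$ with probability $1-\psi$ and $T_j+1$ otherwise. An integer $T_j$ observed with independent normal noise fits the general definition, with the nearest integer as the guess.

We first give the two guarantees, and then the examples showing that neither threshold in \eqref{thr} can be raised.

\begin{prop}\label{rep}
Suppose that the secondary signals are reports with error at most $\psi<\psi_R$. Then, whatever the primary signals, there is an equilibrium in which, for every $F\subseteq E$,
$$P\big(T\in F\text{ and }(B,B)\text{ is not played}\big)\le\frac{8\,\delta(F)}{r\,[(1-\psi)^2-\pi]} .$$
\end{prop}
\begin{proof}See Appendix \ref{A}.\end{proof}

For general signals, define
$$\Delta(\psi)=r^2-\max\{\psi,\ 2\pi\psi-\psi^2\}.$$
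The smallest positive zero of $\Delta$ is $\psi_G$.

\begin{prop}\label{gen}
Suppose that the secondary signals have error at most $\psi<\psi_G$. Then, whatever the primary signals, there is an equilibrium in which, for every $F\subseteq E$,
$$P\big(T\in F\text{ and }(B,B)\text{ is not played}\big)\le\frac{8\,\delta(F)}{r\,\Delta(\psi)} .$$
\end{prop}
\begin{proof}See Appendix \ref{A}.\end{proof}

Both bounds vanish with $\delta(F)$ while $\psi$ stays fixed. In the mail game they say that, given $G_b$, coordination fails with probability $O(\varepsilon)$.

The function $\Delta$ has a simple reading. Within one state, the flight from $B$ becomes self-sustaining only after a fraction $r$ of some player's types have fled. The types who flee before that point give up an expected gain in this state. Measured in units of $L+M$, these gains add up to $r^2$. A type who guesses the state correctly gives up his gain only if he fears that he is mistaken and that the true state has already collapsed. The term $\max\{\psi,2\pi\psi-\psi^2\}$ is the most that the mistakes made in one state can contribute to this process. The next proposition shows that this amount can be fully used.

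\begin{prop}\label{ex}
Let the primary signals be given by \eqref{geo}. In each of the following cases there are secondary signals under which iterated strict dominance leaves only $A$ for every type.
\begin{enumerate}
\item[(i)] The secondary signals are reports with error $\psi_R$, and $\varepsilon\in(0,1)$ is arbitrary.
\item[(ii)] The secondary signals have any given error $\psi\in(0,\psi_G]$, and $\Delta(\psi)/(\pi r^2)<\varepsilon<1$.
\end{enumerate}
Consequently, $(B,B)$ is robust under reports with error at most $\psi$ if and only if $\psi<\psi_R$. It is robust under general secondary signals with error at most $\psi$ if and only if $\psi<\psi_G$.
\end{prop}

\begin{proof}
Each player receives a report of the other's primary signal, which may come with a certificate. Independently of $T$ and across players, $i$'s report is wrong and uncertified with probability $\psi$, correct and uncertified with probability $u_i$, and correct and certified with probability $1-\psi-u_i$. Player 1's wrong report is $T_2+1$. Player 2's wrong report is $T_1+\sigma$, where $\sigma\in\{1,-1\}$ is fixed below. So, writing $e_1,e_2$ for the unit vectors, in state $s$ player 1 guesses $s$ or $s+e_2$, and player 2 guesses $s$ or $s+\sigma e_1$.

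Order the guesses $c$ by $c_1+c_2$, breaking ties by $c_2$. Each guess has finitely many predecessors. Suppose that $B$ has been eliminated for all types whose guess precedes $c$. We eliminate it for the types who guess $c$, one after another.

A type who knows that the game is $G_a$ plays $A$, so consider the others. A certified type knows that the state is $c$. An uncertified type has two states in mind: $c$, and either $c-e_2$ (player 1) or $c-\sigma e_1$ (player 2). One of the two lies in $E$, so both have nonnegative coordinates. Their prior probabilities therefore differ by the factor $q$. For an uncertified type we bound the expectation of (success probability $-\ \pi$), up to a positive factor.

\begin{enumerate}
\item Let $\sigma=1$.
\begin{enumerate}
\item \emph{Player 1, uncertified.} In state $c-e_2$ the opponent guesses $c-e_2$ or $c-e_2+e_1$. Both precede $c$. Hence $B$ is eliminated if $u_1r-\pi\psi/q<0$.
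\item \emph{Player 2, uncertified.} The opponent now plays $B$ with probability at most $1-u_1$ in state $c$, and at most $\psi$ in state $c-e_1$. Hence $B$ is eliminated if $u_2(r-u_1)-(\pi-\psi)\psi/q<0$.
\item \emph{Player 1, certified.} It suffices that $1-u_2<\pi$.
\item \emph{Player 2, certified.} It suffices that $\psi<\pi$.
\end{enumerate}
\item Let $\sigma=-1$.
\begin{enumerate}
\item \emph{Player 1, uncertified.} In state $c$ the opponent's wrong guess precedes $c$. In state $c-e_2$ both of his guesses do. Hence $B$ is eliminated if $u_1(r-\psi)-\pi\psi/q<0$.
\item \emph{Player 2, certified.} It suffices that $1-u_1<\pi$.
\item \emph{Player 1, certified.} It suffices that $u_2<\pi$.
\item \emph{Player 2, uncertified.} The opponent now plays $B$ with probability at most $\psi$ in state $c$, and at most 1 in state $c+e_1$. Hence $B$ is eliminated if $u_2(\psi-\pi)+q\psi r<0$.
\end{enumerate}
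\end{enumerate}

For (i), take $\sigma=-1$, $\psi=\psi_R$ and $u_1=u_2=1-\psi$. There are no certificates, so only 2(a) and 2(d) are needed. Since $q<1$, their left-hand sides are strictly below $(1-\psi)^2-\pi=0$ and $1-(1-\psi)^2-\pi=1-2\pi<0$, respectively.

For (ii), note that $\psi\le r^2<\frac14$, and write $g=2\pi\psi-\psi^2$. Suppose first that $g\ge\psi$. Then $\varepsilon r^2>\Delta(\psi)=r^2-g$, that is, $r^2<g/q$. Take $\sigma=1$ and $u_1=r\pi\psi/g$, which lies in $(0,r)$. We obtain
$$u_1r=\frac{r^2}{g}\,\pi\psi<\frac{\pi\psi}{q},\qquad r(r-u_1)=\frac{r^2}{g}\,(\pi-\psi)\psi<\frac{(\pi-\psi)\psi}{q}.$$
So 1(a)--(d) hold when $u_2$ is slightly larger than $r$.

Suppose next that $g<\psi$. Then $\varepsilon r(r-\psi)\ge\varepsilon\pi r^2>r^2-\psi$, which rearranges to $r(r-\psi)<\pi\psi/q$. Take $\sigma=-1$, $u_2=r$, and $u_1$ slightly larger than $r$. Then 2(a)--(c) hold, and 2(d) follows from $2\psi<\pi$.

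At $\psi_R$ and $\psi_G$ the examples allow $P(G_a)\le2\varepsilon$ to be arbitrarily small. This rules out robustness at and above the thresholds. Below them, apply Propositions \ref{rep} and \ref{gen} with $F=E$.
\end{proof}

If player 1's primary signal is relabeled as $-T_1$, the reports in (i) are exactly those of \citet{GK15}. Thus $\psi_R$ cannot be raised even for their own error distribution, once arbitrary integer primary signals are allowed.

In terms of payoffs,
$$\psi_R=1-\sqrt{\frac{L}{L+M}},\qquad
\psi_G=\begin{cases}M^2/(L+M)^2&\text{if }L\le\sqrt2\,M,\\[2pt] \big(L-\sqrt{L^2-M^2}\,\big)/(L+M)&\text{if }L\ge\sqrt2\,M.\end{cases}$$
For large $L/M$ we have $\psi_R\sim M/(2L)$. To first order, this is the bound that Grafenhofer and Kuhle use for the mail game with small $\varepsilon$. By contrast, $\psi_G\sim M^2/(2L^2)$. Players who know something about the quality of their observations may therefore need far better observations.

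To illustrate the gap, let $L=9M$, so that $\psi_R\approx5.1\%$ and $\psi_G\approx0.56\%$. Give the generals of Section \ref{bench} the reports of Grafenhofer and Kuhle, with $\psi=1\%$. By Proposition \ref{rep}, they can coordinate with probability tending to one as $\varepsilon\to0$. Now keep the same reports, but certify $91\%$ of player 1's and $88\%$ of player 2's, all of them correct. Then $u_1=0.08$ and $u_2=0.11$ satisfy 1(a)--(d) for every $\varepsilon$, and nobody ever plays $B$.

Proposition \ref{ex} also shows that the factor $1/\Delta(\psi)$ in Proposition \ref{gen} has the right order. Fix $\psi\in(0,\psi_G)$, and consider the structures with error at most $\psi$ in which no equilibrium plays $(B,B)$ with positive probability. By the two propositions, the infimum of $P(G_a)$ over these structures lies between $r\Delta(\psi)/9$ and $2\Delta(\psi)/(\pi r^2)$.

\section{More than two players}\label{many}

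Let there be $n\ge2$ players. Action $A$ pays 0. Action $B$ pays $M$ if the game is $G_b$ and all others play $B$, and pays $-L$ otherwise. We now allow any $\pi=L/(L+M)\in[1/n,1)$, which is the range not covered by the critical path theorem. The definitions of $\delta(F)$, error and robustness carry over, with each player guessing the whole profile $T$. Put
$$\kappa=\pi^{1/(n-1)},\qquad \Gamma=1-n\pi+(n-1)\pi\kappa,$$
$$g_0(\psi)=n\pi\psi-\psi^n,\qquad g_k(\psi)=1-(1-\psi)^k+(n-2k)\pi\psi\quad(1\le k\le n),$$
and let $\psi_n^*$ be the smallest positive zero of
$$\Delta_n(\psi)=\Gamma-\max_{0\le k\le n}g_k(\psi).$$
This zero exists. Indeed, $\Delta_n(0)=\Gamma>0$ by the inequality of arithmetic and geometric means, while $g_{n-1}(1-\kappa)=\Gamma+\pi(1-\kappa)>\Gamma$. Since $\pi\ge1/n\ge2^{1-n}$, we also get
\begin{equation}\label{small}
0<\psi_n^*<1-\kappa\le\tfrac12\le\kappa .
\end{equation}
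For $n=2$ and $\pi>\frac12$ we have $\Gamma=r^2$, $g_1(\psi)=\psi$ and $g_2\le g_0$. Hence $\Delta_2=\Delta$ and $\psi_2^*=\psi_G$.

\begin{prop}\label{n}
Let $n\ge2$ and $1/n\le\pi<1$.
\begin{enumerate}
\item[(i)] Suppose that the secondary signals have error at most $\psi<\psi_n^*$. For every $F\subseteq E$ there are sets $X_i$ of types with $T_i\in F_i$ such that each type in $X_i$ assigns probability at least $\pi$ to the event that $T\in F$ and every other player $j$ has a type in $X_j$, and
\begin{equation}\label{main}
P\big(T\in F\text{ and some player $i$ has a type outside }X_i\big)\le\frac{n^3\,\delta(F)}{r\,\Delta_n(\psi)} .
\end{equation}
There is one equilibrium in which, for every $F$, all these types play $B$.
\item[(ii)] There are information structures with error $\psi_n^*$ and arbitrarily small $P(G_a)$ in which iterated strict dominance leaves only $A$ for every type.
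\end{enumerate}
Hence $(B,\dots,B)$ is robust under secondary signals with error at most $\psi$ if and only if $\psi<\psi_n^*$.
\end{prop}
\begin{proof}See Appendix \ref{A} for (i) and Appendix \ref{B} for (ii).\end{proof}

When all types lie in the sets $X_i$, the event $F$ is common $\pi$-belief in the sense of \citet{MS89}. Part (i) is therefore a critical path theorem for belief levels $\pi\ge1/n$.

For fixed $\pi\ge\frac12$, the maximum of the $g_k(\psi)$ lies between $n\pi\psi-\psi^n$ and $n\pi\psi$. It follows that $n\psi_n^*\to(1-\pi)/\pi+\ln\pi$ as $n\to\infty$. In a large group, the guarantee thus depends on the expected number of mistaken players.

Part (i) also applies to other games. Call an action profile $a^*$ of a finite game \emph{$\pi$-dominant} if each $a_i^*$ is a best response to every belief that puts probability at least $\pi$ on $a^*_{-i}$. Every strict equilibrium is $\pi$-dominant for all $\pi$ close enough to one.

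\begin{prop}\label{games}
Let $a^*$ be $\pi$-dominant in a finite $n$-player game, where $1/n\le\pi<1$. Consider a Bayesian game with the same actions, bounded payoffs, countably many types, and secondary signals with error at most $\psi<\psi_n^*$. Let $F$ be the set of states in which each player's primary signal tells him that his payoffs are those of the finite game. Then some equilibrium plays $a^*$ with probability at least
$$1-\Big(1+\frac{n^3}{r\Delta_n(\psi)}\Big)P(T\notin F).$$
\end{prop}
\begin{proof}
We use the extension argument of \citet{MS89} and \citet{KM97}. Take the sets $X_i$ of Proposition \ref{n}(i), with $E=F$, and require the types in $X_i$ to play $a_i^*$. With countably many types and bounded payoffs, the restricted game has an equilibrium by the Kakutani--Fan--Glicksberg theorem. A type in $X_i$ has the payoffs of the finite game and assigns probability at least $\pi$ to $a^*_{-i}$, so he too is best responding. The bound follows from \eqref{main} and $\delta(F)\le P(T\notin F)$.
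\end{proof}

\section{Discussion}\label{disc}

The return of efficient coordination in \citet{GK15} does not depend on the mail protocol. One fixed level of precision protects coordination against all countable primary signals at once. Our thresholds describe the worst case, and a particular primary structure may tolerate more noise. From the thresholds onward, however, secondary signals can create contagion where there was none.

Conditional independence cannot be dropped, however small $\psi>0$ is. To see this with two players, let $T_2$ be constant, let $T_1$ reveal the game, and let $P(G_a)=\eta$. In $G_b$, let the secondary signals be the message counts of Rubinstein's protocol, started by player 1. In $G_a$, let player 2 be told the game with probability $1-\psi$ and otherwise see a count of zero. Each player then guesses the state correctly with probability at least $1-\psi$. But if $\varepsilon\le\eta\psi$, a player 2 who sees zero assigns probability at least $\frac12$ to $G_a$, and Rubinstein's induction eliminates $B$ everywhere.

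The thresholds are exact for the symmetric coordination games studied here. For other games, Proposition \ref{games} gives only a sufficient precision, and we have not determined the exact one.

\appendix

\section{Proof of Propositions \ref{rep}, \ref{gen} and \ref{n}(i)}\label{A}

We work with $n$ players and $\pi\in[1/n,1)$. For $y\in[0,1]^n$, let
$$W(y)=1-\prod_iy_i-\pi\sum_i(1-y_i).$$
Then $W(1,\dots,1)=0$, and lowering $y_i$ by $d$ changes $W$ by $d\,(\prod_{j\ne i}y_j-\pi)$.

\subsection{Elimination}

Fix $F\subseteq E$, and fix a measurable version of each type's posterior over the states consistent with his primary signal. Let $X_i^0$ be the set of types with $T_i\in F_i$. At step $m=1,2,\dots$ we revise the set of the player $i(m)\equiv m \pmod n$ and leave the other sets unchanged. Write $y_i^m(s)$ for the probability that $i$'s type lies in $X_i^m$ given $T=s$, and let
$$\gamma^m(s)=\mathbf 1_F(s)\prod_{j\ne i(m)}y_j^{m-1}(s)-\pi .$$
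Step $m$ deletes the set $D^m$ of types in $X^{m-1}_{i(m)}$ whose posterior expectation of $\gamma^m(T)$ is negative. By conditional independence, these are the types who assign probability less than $\pi$ to the event that $T\in F$ and the others' types all survive so far.

Let $X_i=\bigcap_mX_i^m$ and $y^\infty=\lim_m y^m$. By bounded convergence, the sets $X_i$ have the belief property in Proposition \ref{n}(i), and every type outside $X_i$ assigns probability less than $\pi$ to the event named there. For $F=E$, it is therefore an equilibrium to play $B$ exactly on these sets. By induction on $m$, the sets obtained from any $F\subseteq E$ are contained in those obtained from $E$. It remains to bound
$$\ell=\sum_{s\in F}\mu(s)\Big(1-\prod_iy_i^\infty(s)\Big),$$
which is the left-hand side of \eqref{main}.

For any measurable sets $Y^m\subseteq D^m$, define
$$N(s)=\sum_mP(Y^m\mid s)\,\gamma^m(s).$$
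All sums converge absolutely, since $\sum_mP(D^m\mid s)\le n$ and $|\gamma^m|\le1$. The definition of $D^m$ gives $\sum_s\mu(s)P(Y^m\mid s)\gamma^m(s)\le0$ for each $m$. If $s\notin F$, then $N(s)\ge-n\pi$, and $N(s)=0$ unless $s_i\in F_i$ for some $i$. Therefore
\begin{equation}\label{budget}
\sum_{s\in F}\mu(s)N(s)\le n\pi\,\delta(F).
\end{equation}

\begin{lem}\label{lem}
Suppose that there are sets $Y^m\subseteq D^m$, a set $H\subseteq F$ and a number $\theta\in(0,1]$ such that
\begin{enumerate}
\item[(a)] $N(s)\ge\theta$ for $s\in H$;
\item[(b)] $N(s)\ge0$ and $\min_i\prod_{j\ne i}y_j^\infty(s)\ge\pi$ for $s\in F\setminus H$.
\end{enumerate}
Then $\ell\le n^3\delta(F)/(r\theta)$.
\end{lem}
\begin{proof}
By \eqref{budget}, $\mu(H)\le n\pi\delta(F)/\theta$. Now apply \eqref{budget} a second time, with $D^m$ in place of $Y^m$. For $s\in F$ we have $y^0(s)=(1,\dots,1)$, so the sum over $m$ telescopes and
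$$\sum_{s\in F}\mu(s)\,W(y^\infty(s))\le n\pi\delta(F).$$
The function $W$ is affine in each coordinate, so its minimum is attained at a vertex of the cube. This gives $W\ge1-n\pi$.

On the set where $\min_i\prod_{j\ne i}y_j\ge\pi$, raising a coordinate stays in the set and does not increase $W$. Raising all coordinates but the $i$th to one shows that $W(y)\ge r(1-y_i)$ there. Hence $1-\prod_iy_i\le\sum_i(1-y_i)\le nW(y)/r$ on this set. Combining these facts,
$$\ell\le\mu(H)+\frac nr\Big(n\pi\delta(F)+(n\pi-1)\mu(H)\Big)\le\frac{n\pi\delta(F)}{\theta}\Big(1+\frac{n^2\pi}{r}\Big)\le\frac{n^3\delta(F)}{r\theta}.$$
\end{proof}

\subsection{Reports}

Let $n=2$ and $(1-\psi)^2>\pi$. For each $s\in F$, each player has exactly one type who guesses $s$. Let $H$ be the set of $s\in F$ for which at least one of these two types is deleted. Let $Y^m$ consist of the types in $D^m$ who guess a state in $F$ and are the first of that state's two types to be deleted.

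Fix $s\in F$. As long as its two types survive, $y_1(s)$ and $y_2(s)$ are at least $1-\psi>\pi$. This gives condition (b) of Lemma \ref{lem}.

Now let $s\in H$, and suppose that player $i$'s type goes first, at step $m$. Let $\alpha_i,\alpha_j\le\psi$ be the error probabilities in state $s$, and put $a=1-y_j^{m-1}(s)\le\alpha_j$. The steps before $m$ contribute nonnegative amounts to $N(s)$. Step $m$ contributes at least $(1-\alpha_i)(1-a-\pi)$. After step $m$, the sets $Y^{m'}$ contain no type who guesses $s$, so the later steps contribute at least $-\pi(\alpha_i+\alpha_j-a)$. Adding up,
$$N(s)\ge(1-\alpha_i)(1-\alpha_j)-\pi+(\alpha_j-a)(1-\alpha_i-\pi)\ge(1-\psi)^2-\pi .$$
Lemma \ref{lem} now yields Proposition \ref{rep}.

\subsection{General secondary signals}

Let $\psi<\psi_n^*$. Let $H$ be the set of $s\in F$ such that $\min_i\prod_{j\ne i}y^m_j(s)\le\pi$ for some $m$. Let $Y^m$ consist of the types in $D^m$ whose guess is a state $\hat s$ with $\gamma^m(\hat s)>0$. On $F\setminus H$ every $\gamma^m$ is positive, and condition (b) holds. We show that $N(s)\ge\Delta_n(\psi)$ on $H$.

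Fix $s\in H$ and drop it from the notation. Let $d^m=P(D^m\mid s)$, and let $f^m\le d^m$ be the part of this probability that comes from types who do not guess $s$. If $\gamma^m>0$, then $P(Y^m\mid s)\ge d^m-f^m$. If $\gamma^m\le0$, then $P(Y^m\mid s)\le f^m$. Thus
\begin{equation}\label{split}
N\ge\sum_md^m\max\{\gamma^m,0\}-\sum_mf^m|\gamma^m| .
\end{equation}

\emph{The first sum is at least $\Gamma$.} Let $m$ be the first step with $\min_i\prod_{j\ne i}y_j^m\le\pi$. Then $\gamma^1,\dots,\gamma^m$ are positive. So the sum is at least $W(y^m)$, and $W$ increases along the segment from $y^{m-1}$ to $y^m$. Some point $y$ on this segment has $\prod_{j\ne i}y_j=\pi$ for some $i$. At that point, the inequality of arithmetic and geometric means gives
$$W(y)=1-n\pi+\pi\sum_{j\ne i}y_j\ge1-n\pi+(n-1)\pi\kappa=\Gamma .$$

\emph{The second sum is at most $\max_kg_k(\psi)$.} Call step $m$ \emph{early} if $\gamma^m>0$ and \emph{late} otherwise. Let $a_i^m$ and $b_i^m$ be the sums of $f^{m'}$ over the early and the late steps $m'\le m$ of player $i$, respectively. Their limits satisfy $a_i+b_i\le\psi$. Types who have been deleted no longer survive, and types who will be deleted later still do. Hence
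$$b_j-b_j^{m-1}\le y_j^{m-1}\le1-a_j^{m-1}.$$
Substituting these bounds and telescoping gives
$$\sum_{m\text{ early}}f^m\prod_{j\ne i(m)}y_j^{m-1}\le1-\prod_i(1-a_i),\qquad
\sum_{m\text{ late}}f^m\prod_{j\ne i(m)}y_j^{m-1}\ge\prod_ib_i .$$
Therefore
$$\sum_mf^m|\gamma^m|\le1-\prod_i(1-a_i)-\pi\sum_ia_i+\pi\sum_ib_i-\prod_ib_i .$$
The right-hand side is affine in each pair $(a_i,b_i)$. It is thus maximized with every pair equal to $(\psi,0)$, $(0,\psi)$ or $(0,0)$. Replacing $(0,0)$ by $(0,\psi)$ raises it by at least $\pi\psi-\psi^n$, which is nonnegative by \eqref{small}. With $k$ pairs equal to $(\psi,0)$ and the other $n-k$ equal to $(0,\psi)$, its value is $g_k(\psi)$.

By \eqref{split}, condition (a) holds with $\theta=\Delta_n(\psi)\in(0,1]$. Lemma \ref{lem} yields Proposition \ref{n}(i), and Proposition \ref{gen} is the case $n=2$.\qed

\section{Proof of Proposition \ref{n}(ii)}\label{B}

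Put $\psi=\psi_n^*$ and choose $k$ with $g_k(\psi)=\Gamma$. The function $g_n$ is strictly increasing on $[0,1-\kappa]$ and $g_n(1-\kappa)=\Gamma$. So \eqref{small} implies $k\le n-1$. We first describe the order in which types are to be eliminated within one state. We then build signals that enforce this order in every state.

\subsection{The order within a state}

Consider $n$ \emph{roles} $\rho=1,\dots,n$ and a vector $y$ indexed by roles. Move $y$ from $(1,\dots,1)$ to $(0,\dots,0)$ in four phases, taking the roles in increasing order within each phase:
\begin{enumerate}
\item for each $\rho\le k$, lower $y_\rho$ to $1-\psi$;
\item for each $\rho$, lower $y_\rho$ to $\kappa$;
\item for each $\rho$, lower $y_\rho$ to $0$ if $\rho\le k$, and to $\psi$ if $\rho>k$;
\item for each $\rho>k$, lower $y_\rho$ to $0$.
\end{enumerate}
By \eqref{small}, every move $v$ has a positive size $w_v$. Let $\rho(v)$ be its role and $h_v$ the change in $W$ that it causes. Thus $h_v=w_v(\prod_{\rho\ne\rho(v)}y_\rho-\pi)$, evaluated at the time of the move. Since $\kappa^{n-1}=\pi$, we have $h_v\ge0$ in phases 1 and 2, and $h_v\le0$ in phases 3 and 4.

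The total change in phase 1 is $\Theta=1-(1-\psi)^k-k\pi\psi$, which is positive if $k\ge1$. The total in phase 4 is $-\Lambda$, where $\Lambda=(n-k)\pi\psi-\mathbf 1_{\{k=0\}}\psi^n>0$. We have
$$\Theta+\Lambda=g_k(\psi)=\Gamma=W(\kappa,\dots,\kappa),$$
so the total in phase 2 is $\Lambda$. Since $W(0,\dots,0)=1-n\pi$, the total in phase 3 is $-C$, where $C=\Theta+n\pi-1\ge\Theta$.

Let $V$ be the set of the $2n$ moves in phases 2 and 3. Fix $\varepsilon\in(0,1)$, put $q=1-\varepsilon$, and define for $v\in V$
$$\lambda_v=\frac{q\max\{h_v,0\}}{\Lambda}+\frac{\varepsilon}{2n},\qquad \nu_v=\frac{\max\{-h_v,0\}}{C}.$$
Then $\lambda$ is a probability distribution on $V$, and so is $\nu$ if $k\ge1$. If $k=0$, set $\nu=0$ instead. In both cases
\begin{equation}\label{neg}
h_v+\nu_v\Theta-\lambda_v\Lambda/q\le-\frac{\varepsilon\Lambda}{2nq}<0\qquad(v\in V).
\end{equation}

\subsection{The signals}

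Let $T_1,\dots,T_n$ be independent with $P(T_i=t)=\varepsilon q^t$ for $t\ge0$. The game is $G_b$ if and only if $T_i\ge2n^2$ for all $i$. Hence $P(G_a)\le2n^3\varepsilon$.

For $c\in\mathbb Z^n$, write $|c|=\sum_ic_i$. At $c$, player $i$ has the role congruent to $i+|c|$ modulo $n$. Choose blocks $I_1,\dots,I_n$, each consisting of $n$ consecutive integers in $[-n^2,n^2]$, with
$$I_1<\dots<I_k<0<I_{k+1}<\dots<I_n .$$
A secondary signal of player $i$ is a pair $(c,v)$. Here $c\in\mathbb Z^n$ is his guess, $v\in V$, and $\rho(v)$ is his role at $c$. In a state $s$ where he has role $\rho$, the signal is drawn as follows, independently across players.
\begin{itemize}
\item For each of the two moves $v\in V$ of role $\rho$, he receives $(s,v)$ with probability $w_v$. These probabilities sum to $1-\psi$. We attribute this signal to the move $v$.
\item With probability $\psi$ he errs. A label $v$ is then drawn from $\nu$ if $\rho\le k$, and from $\lambda$ if $\rho>k$. He receives $(s+De_{i+1},v)$, where $e_{n+1}=e_1$ and $D$ is the element of $I_\rho$ congruent to $\rho(v)-\rho$ modulo $n$. We attribute this signal to the move of role $\rho$ in phase 1 or 4.
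\end{itemize}
The error is exactly $\psi$. Since $c_i=T_i$, a type is determined by its secondary signal.

\subsection{Contagion}

Rank the types $(c,v)$ by $|c|$, breaking ties by the position of $v$ in the order of moves. Since $|c|\ge-n^2$, each rank has finitely many predecessors. By the choice of the blocks, in any given state the signals attributed to earlier moves have strictly lower rank than those attributed to later moves.

Suppose that $B$ has been eliminated for all ranks below that of player $i$'s type $(c,v)$. If this type knows that the game is $G_a$, he plays $A$. Otherwise, let $D_\rho$ be the element of $I_\rho$ congruent to $\rho(v)-\rho$ modulo $n$. The type can arise only at the following points:
\begin{itemize}
\item at $c$, with probability $w_v$;
\item at $c-D_\rho e_{i+1}$, where he has role $\rho$, with probability $\psi\nu_v$ if $\rho\le k$ and $\psi\lambda_v$ if $\rho>k$.
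\end{itemize}
One of these points lies in $E$, and they differ by at most $2n^2$ in a single coordinate. So all of them are states, and $\mu(c-D_\rho e_{i+1})=q^{-D_\rho}\mu(c)$.

In each state where the type arises, it is attributed to some move, and $B$ has already been eliminated for all signals attributed to earlier moves. By conditional independence, the probability of success in that state is at most the product of the other roles' coordinates of $y$ at that move. Write $\bar h_\rho$ for the change in $W$ caused by the move of role $\rho$ in phase 1 or 4. Up to a positive factor, the type's payoff from $B$ is then at most
$$h_v+\nu_v\sum_{\rho\le k}q^{-D_\rho}\bar h_\rho+\lambda_v\sum_{\rho>k}q^{-D_\rho}\bar h_\rho .$$
For $\rho\le k$ we have $\bar h_\rho\ge0$ and $q^{-D_\rho}\le1$. For $\rho>k$ we have $\bar h_\rho\le0$ and $q^{-D_\rho}\ge1/q$. The expression is therefore at most $h_v+\nu_v\Theta-\lambda_v\Lambda/q$, which is negative by \eqref{neg}. By induction on the rank, every type plays $A$. Since $\varepsilon$ was arbitrary, the proof is complete.\qed

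\end{document}
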